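# Shortlisting from Many Sorted Lists with Noisy Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the *shortlisting* problem in the *Noisy Comparison* Model: given $d$ sorted lists, find the $m$ smallest elements of their union. Each comparison is independently correct with a fixed, known probability $p\in(1/2,1)$, and the answer may be wrong with probability $Q\le1/2$. Epa, Gan and Wirth solved the case of two lists by reducing it to a single predecessor search.

We determine the cost for many lists, including its leading constant. For lists of length $n\ge2$, and in the worst case over $m$ and the input, the optimal expected number of comparisons is
$$(1\pm o(1))\,(1-Q)\,d\left(\frac{\log n}{C}+\frac{2\log(d/Q)}{D}\right)$$
as $d\to\infty$, uniformly in $n$ and $Q$. Here $C$ is the capacity of the comparison channel and $D=(2p-1)\log\frac p{1-p}$. Apart from the factor $1-Q$, this is the cost of searching each list separately for a cutoff element that is known in advance.

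We also give result-sensitive algorithms for every $d\ge2$. If list $i$ contributes $k_i$ elements, then $\frac{1+\varepsilon}{C}\sum_i\log(k_i+1)+O_\varepsilon(d\log\frac dQ+\log m)$ comparisons suffice in expectation, for every fixed $\varepsilon>0$.

**Keywords and phrases** Noisy comparisons, selection, sorted lists, result-sensitive algorithms, channel capacity

## 1 Introduction

Let $L_1,\dots,L_d$ be disjoint sorted lists, indexed from 1, where $d\ge2$. Given $m$, the *shortlist* consists of the $m$ smallest elements of their union. Its largest element is the *cutoff*. The shortlisting problem asks for the *result* $k=(k_1,\dots,k_d)$, where $k_i$ is the number of shortlisted elements of $L_i$.

We work in the Noisy Comparison Model of Feige et al. [6]. The order within each list is known. Every comparison, repeated or not, is answered correctly with probability $p$, independently of all others. An algorithm has *tolerance* $Q\in(0,1/2]$ if it errs with probability at most $Q$ on every input. Its *cost* is the number of comparisons it makes. Algorithms may be randomised, and they know $p$.

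Throughout, $p\in(1/2,1)$ is fixed, and hidden constants may depend on it. Logarithms are binary, $h$ is the binary entropy function, and
$$C=1-h(p),\qquad D=(2p-1)\log\frac p{1-p}.$$

### 1.1 Applications

Suppose that each of $d$ panels has ranked its own applicants, and that $m$ places must be filled. Judgements across panels are the expensive and unreliable part of the process, and they are what our cost counts. The same problem arises when $m$ units of a resource are divided among $d$ activities with diminishing returns [8, 11]. Each activity supplies a sorted list of marginal returns, and an experiment compares two of these returns unreliably.

### 1.2 Previous Innovation

For $d=2$, Epa, Gan and Wirth [5] achieve expected cost $O(\log\frac{\min\{k_1,k_2\}+1}{Q})$. They use the fact that one comparison decides whether a given element is shortlisted. Two-list shortlisting is therefore a predecessor search, even though the cutoff is unknown.

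Without noise, $d$ lists of length $n$ can be handled with $O(d\log n)$ comparisons, by the algorithm of Frederickson and Johnson [8]. Kaplan, Kozma, Zamir and Zwick [11] obtain the result-sensitive bound $O(d+H)$, where
$$H=\sum_{i=1}^d\log(k_i+1).$$
Replacing each of their comparisons by a majority vote gives noisy cost $O((d+H)\log\frac{d+H}Q)$. We know of no better published bound for many lists.

### 1.3 The Open Question

If the cutoff were given, we could search for it in every list with tolerance $Q/d$. With the optimal search of Gu and Xu [10], the expected cost would be essentially
$$F(d,n,Q)=d\left(\frac{\log n}{C}+\frac{2\log(d/Q)}{D}\right).$$
With more than two lists, however, no single comparison decides membership. The cutoff must be inferred from all the lists together, and one early mistake in one list can misdirect the search in all the others. *How much does it cost not to know the cutoff?*

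### 1.4 Our Contributions

To first order, when there are many lists, it costs nothing. Let $\mathrm{Opt}(d,n,Q)$ be the least worst-case expected cost of an algorithm with tolerance $Q$ for $d$ lists of length $n$. The worst case is over the lists and over $m\in\{0,\dots,dn\}$.

▶ **Theorem 1.** *As $d\to\infty$, uniformly over $n\ge2$ and $Q\in(0,1/2]$,*
$$\mathrm{Opt}(d,n,Q)=(1\pm o(1))\,(1-Q)\,F(d,n,Q).$$

For $n=d$ and constant $Q$, this replaces $O(d\log^2d)$ by $(1\pm o(1))(1-Q)(1/C+2/D)\,d\log d$. We then make the algorithm result sensitive, while keeping the coefficient $1/C$.

▶ **Theorem 2.** *For every $\varepsilon>0$ there is an algorithm with tolerance $Q$ whose expected cost, for all $d\ge2$, $m\ge1$ and lists of any lengths, is at most*
$$(1+\varepsilon)\frac HC+O_\varepsilon\Big(d\log\frac dQ+\log m\Big).$$

The coefficient $1/C$ cannot be lowered: apply Theorem 1 with $Q=1/d$ and $\log n/\log d\to\infty$.

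If constant factors are ignored, the additive terms shrink, and the largest term of $H$ can be dropped. Let $H^\circ=H-\max_i\log(k_i+1)$, and let $s$ be the number of lists with $k_i>0$.

▶ **Corollary 3.** *For all $d\ge2$ and $m\ge1$, shortlisting can be solved with tolerance $Q$ at expected cost $O(H^\circ+d\log\frac sQ)$.*

For $d=2$ this is the bound of [5]. The algorithms are not given $H$, $H^\circ$ or $s$.

## 2 Related Work

Feige et al. [6] determined the order of the noisy cost of searching, sorting, merging and selection from unsorted data. Searching at rate $C$ goes back to Burnashev and Zigangirov [3]; see also [1, 4]. Gu and Xu [10] found the leading constants for searching and sorting. We follow them in splitting a lower bound between comparisons that locate and comparisons that certify. The saving of a factor $1-Q$ appears in [1, 10]. Gu, Li and Xu [9] give general lower bounds, up to constant factors, for noisy Boolean queries.

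Our algorithms borrow from noiseless selection. We use two sampled pivots, as do Floyd and Rivest [7]. The scaling step in Lemma 5 follows [8, 11], and geometrically spaced elements serve a purpose similar to ours in [5, 11]. Running several attempts at unequal speeds is in the style of Levin [12].

Lemma 6 has a relative in coding theory. Borade, Nakiboğlu and Zheng [2] show that a code operating at capacity can still give one special message exponentially strong protection. In our setting, the special message is that a search is looking in the wrong place.

## 3 A Worst-Case Optimal Algorithm

In this section we prove the upper bound of Theorem 1.

### 3.1 Notation and Tools

Extend each list to all integer indexes with dummy elements. Dummies at indexes $x\le0$ are smaller than all real elements, and dummies past the end of a list are larger. Dummies on the same side are ordered by index, then by list number. Comparisons whose answers are known, including those involving dummies, are simulated with the same noise and are counted in our upper bounds.

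For an element $e$, let
$$\mathrm{Pred}_i(e)=\max\{x:L_i[x]\le e\},\qquad \mathrm{rank}(e)=\sum_i\mathrm{Pred}_i(e).$$
Rank is an order-preserving bijection onto the integers. Writing $e_j$ for the element of rank $j$, we have $k_i=\mathrm{Pred}_i(e_m)$. A *candidate* is a non-negative integer vector with sum $m$.

We use four known results. All tolerances are at most $1/2$.

▶ **Fact 1** ([6]). *With tolerance $\delta$, a predecessor among $N$ sorted elements can be found at cost $O(\log\frac N\delta)$. The minimum or maximum of $N$ elements costs $O(N\log\frac1\delta)$, and sorting them costs $O(N\log\frac N\delta)$.*

▶ **Fact 2** (Sequential test; [10, Lemma 13]). *Two elements can be compared with tolerance $\delta$ at expected cost at most $\log(1/\delta)/D+O(1)$.* We call this a *test*.

▶ **Fact 3** ([4]). *As $M\to\infty$, an unknown $z\in\{0,\dots,M-1\}$ can be found with error probability $o(1)$ using at most $(1+o(1))(\log M)/C$ noisy queries of the form "is $z\ge j$?", where $0\le j\le M$.*

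▶ **Fact 4** (Dvoretzky–Kiefer–Wolfowitz; [13]). *With probability at least $1-2\exp(-2q\alpha^2)$, the empirical distribution function of $q$ independent samples is everywhere within $\alpha$ of the true one.*

▶ **Lemma 4.** *There is a procedure $\mathrm{Verify}(\delta,\eta)$ that accepts a wrong candidate with probability at most $\delta$, and rejects $k$ with probability at most $\delta+\eta$. Its expected cost is at most $2d\log(1/\delta)/D+O(d\log\frac d\eta)$.*

**Proof.** Given a candidate $x$, find the maximum $\theta$ of the elements $L_i[x_i]$ with tolerance $\eta$. Test the $2d$ inequalities $L_i[x_i]\le\theta<L_i[x_i+1]$, each with tolerance $\delta/(2d)$, and accept if all pass.

If all the inequalities are true, then $\theta$ has rank $m$, and so $x=k$. Conversely, if $x=k$ and $\theta$ was found correctly, they are all true. ◀

For an integer $\Delta\ge1$, the *$\Delta$-sample* is the instance with lists $L_i[\Delta],L_i[2\Delta],\dots$ and shortlist size $m'=\max\{0,\lfloor m/\Delta\rfloor-d\}$. Given a candidate $x$ for it, the *residual instance* keeps the $(d+1)\Delta$ elements after index $\Delta x_i$ in each list. Its shortlist size is $m-\Delta m'$, which lies between $0$ and $(d+1)\Delta$.

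▶ **Lemma 5.** *If $x$ is the result of the $\Delta$-sample, then $\Delta x_i\le k_i$ for all $i$, and the residual instance has result $k-\Delta x$.*

**Proof.** If $m'>0$, the cutoff of the sample has rank at most $\sum_i(\Delta x_i+\Delta-1)<\Delta(m'+d)\le m$ in the original instance. Hence $\Delta x\le k$, which also holds when $m'=0$. The remaining $m-\Delta m'\le(d+1)\Delta$ shortlisted elements all lie in the residual instance, and are its smallest elements. ◀

### 3.2 A Search That Checks Its Own Range

Our algorithm shrinks a window in each list by a factor $M$ per round. If a window loses its target, the resulting error in our rank estimates grows by a factor $M$ per round, relative to the accuracy we need. Each later round must therefore expose the mistake with probability about $1-1/M$.

Separate tests of that strength would cost $\Theta(\log M)$ and spoil the leading constant. Fortunately, the search itself supplies the evidence.

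▶ **Lemma 6.** *As $M\to\infty$, there is a procedure Probe that makes $(1+o(1))(\log M)/C$ noisy queries "is $z\ge j$?" about an unknown integer $z$. It returns a value in $\{0,\dots,M-1\}$ or raises an alarm, with these guarantees.*

*(a) If $z$ is uniform on $\{0,\dots,M-1\}$, it returns $z$ with probability $1-o(1)$.*

*(b) For every $z\notin\{0,\dots,M-1\}$, it raises an alarm with probability at least $1-1/M$.*

**Proof.** Write $\mathrm{KL}$ for binary relative entropy in bits, and put $y=2p-1$. Then
$$\mathrm{KL}(\tfrac12\,\|\,p)\ln2=\sum_{j\ge1}\frac{y^{2j}}{2j}>\sum_{j\ge1}\frac{y^{2j}}{2j(2j-1)}=C\ln2 .$$
So we can fix $\zeta>0$ with $\frac12+\zeta<p$ and $\mathrm{KL}(\frac12+\zeta\,\|\,p)\ge C$.

Run the search of Fact 3, padded to exactly $N$ queries, where $(\log M)/C\le N\le(1+o(1))(\log M)/C$. Raise an alarm if the fraction of "yes" answers differs from $1/2$ by more than $\zeta$. Otherwise return the output of the search.

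For (b), all the true answers are equal. By the Chernoff bound, the probability of no alarm is at most $2^{-N\,\mathrm{KL}(1/2+\zeta\|p)}\le1/M$.

For (a), it suffices to bound the probability that the search is right and an alarm is raised. Fix the coins of the search. When the search is right, its answer string determines $z$, and hence the noise pattern. By the law of large numbers, with probability $1-o(1)$ the noise pattern is one of probability at most $2^{-N(h(p)-o(1))}$. At most $2\cdot2^{Nh(1/2+\zeta)}$ answer strings raise an alarm. The probability in question is thus at most
$$o(1)+\frac2M\,2^{N(h(1/2+\zeta)-h(p)+o(1))}=o(1)+2^{-N(1-h(1/2+\zeta)-o(1))}=o(1).\qquad◀$$

### 3.3 An Algorithm for Short Lists

▶ **Proposition 7.** *Fix $K\ge1$ and $\varepsilon\in(0,1/10]$. For all sufficiently large $d$, all $2\le n\le d^K$ and all $\delta\le\varepsilon$, Algorithm 3.1 returns a wrong candidate with probability at most $\delta$, and aborts with probability at most $2\varepsilon$. Its expected cost is at most $(1+\varepsilon)F(d,n,\delta)$.*

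Let $\kappa,\gamma,\beta>0$ be small constants, to be chosen in that order. Put $r=\lceil4/\kappa\rceil$, and require $\gamma\le1/(8(r+2))$. Define
$$M=\lceil d^\gamma\rceil,\qquad T=1+\lceil\log_Mn\rceil,\qquad w_t=M^{T-t},\qquad G_t=\frac{dw_t}M\qquad(0\le t\le T).$$
Then $T\le K/\gamma+2$ is bounded, $G_0=dw_1\ge dn$, and $G_T=d/M$.

For each list $i$, draw a uniform shift $u_i\in\{0,\dots,w_0-1\}$. Its *level-$t$ cells* are the sets of integers $x$ on which $\lfloor(x+u_i)/w_t\rfloor$ is constant. Each level-$(t-1)$ cell consists of $M$ level-$t$ cells.

Every list is *light* or *heavy*, and has a *window*, which is an interval of indexes. After round $t$, the window of a light list is a level-$t$ cell. Heavy lists stay heavy and are searched reliably. Round $t$ uses pivots $\theta_t^-,\theta_t^+$, which are meant to satisfy
$$m-3G_t\le\mathrm{rank}(\theta_t^-)\le m-G_t,\qquad m+G_t\le\mathrm{rank}(\theta_t^+)\le m+3G_t.\tag{1}$$

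---

**Algorithm 3.1** Shortlisting from Short Lists.

**Round 0.** Let $\theta_0^-=e_{-G_0}$ and $\theta_0^+=e_{dn+G_0}$. These dummies satisfy (1), and their predecessors in every list are $-w_1$ and $n+w_1$. If $[-w_1,n+w_1]$ lies in one level-0 cell of a list, that list is light and the cell is its window. Otherwise the list is heavy, with window $[-w_1,n+w_1]$.

**Round $t$**, for $t=1,\dots,T$:

1. Form *enlarged windows* $[a_i',b_i']$ by extending each light window by $M^rw_{t-1}$ on both sides, and leaving heavy windows as they are. Let $S=\{L_i[x]:a_i'<x\le b_i'\}$ and $A=\sum_ia_i'$. Draw $\lceil\sqrt d\rceil$ independent uniform elements of $S$, and sort them with tolerance $1/d$. Let $\theta_t^\pm$ be the sample quantile at fraction $(m\pm2G_t-A)/|S|$.
2. For each light list, with window $[a,b]$, run Probe on $z=\lfloor(\mathrm{Pred}_i(\theta_t^-)-a)/w_t\rfloor$. The query "is $z\ge j$?" is the comparison $L_i[a+jw_t]\le\theta_t^-$. If Probe returns a value, replace $[a,b]$ by the corresponding level-$t$ cell. Then, for this new window, test $L_i[a]\le\theta_t^-$ and $\theta_t^+<L_i[b+1]$, each with tolerance $M^{-\kappa}$. An alarm or a failed test makes the list heavy.
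3. Abort if more than $\beta d$ lists are heavy. Otherwise give each heavy list the window $[\mathrm{Pred}_i(\theta_t^-),\mathrm{Pred}_i(\theta_t^+)]$, finding each end with tolerance $d^{-2}$.

**Finish.** Each operation below has tolerance $\delta/(5d)$.

4. Test $\theta_T^-\le\theta_T^+$, and abort if this fails. For each light list, whose window is now a single index $x$, test $L_i[x]\le\theta_T^-$ and $\theta_T^+<L_i[x+1]$. If both pass, record $x$ as the predecessor of both pivots. Otherwise make the list heavy.
5. Abort if more than $\beta d$ lists are heavy. Otherwise search for both pivots again in each heavy list, and compute their ranks.
6. Abort unless $\mathrm{rank}(\theta_T^-)\le m\le\mathrm{rank}(\theta_T^+)\le\mathrm{rank}(\theta_T^-)+\beta d$. Sort the elements in $(\theta_T^-,\theta_T^+]$ and read off the result.

The algorithm also aborts if a step is impossible, for example because an interval is reversed, or if its output is not a candidate.

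---

#### Analysis

A run is *on course* as long as all its pivots have satisfied (1). Let $I_{i,t}$ be the interval of values $\mathrm{Pred}_i(e)$ over elements $e$ with $|\mathrm{rank}(e)-m|\le3G_t$. List $i$ is *regular* after round $t$ if it is light and its window contains $I_{i,t}$.

▶ **Lemma 8.** *The expected number of lists that fail to be regular in some round, while the run is on course, is $o(d)$.*

**Proof.** The intervals $I_{i,t}$ depend only on the input, and $\sum_i(\max I_{i,t}-\min I_{i,t})\le6G_t$. Because of the random shifts, the expected number that meet two level-$t$ cells is at most $6G_t/w_t=6d/M$. Over all $t$, this accounts for $o(d)$ lists.

Any other list is regular after round 0. Suppose it is regular after round $t-1$, and (1) holds in round $t$. Then the target of its Probe is the cell containing $k_i$, that is,
$$z=\lfloor(k_i+u_i)/w_t\rfloor\bmod M.$$
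Given the past, Probe fails with a probability $f(z)$ that depends only on $z$. The displayed quantity is uniformly distributed, so the unconditional probability of such a failure is at most $\mathbb E f(z)=o(1)$, by Lemma 6(a).

If Probe succeeds, both tested inequalities are true. The list then stays regular except with probability $2M^{-\kappa}$. Summing over the bounded number of rounds proves the lemma. ◀

Few lists go wrong, but their errors could be large. We now bound the total size of these errors.

An element $L_i[x]$ is *left of* a window $[a,b]$ if $x\le a$, *right of* it if $x>b$, and *inside* it otherwise. After round $t$, an element of a light list is *stray* if

- it is right of the window and has rank at most $m+G_t$, or
- it is left of the window and has rank greater than $m-G_t$.

For $t<T$, let $X_t$ count the stray elements that are not inside the enlarged windows of round $t+1$. Set $X_t=0$ if the run has aborted or left its course by the end of round $t$.

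▶ **Lemma 9.** $\mathbb E X_t\le T^2G_{t+1}/M$.

**Proof.** Let $e$ be counted by $X_t$. Nothing is stray after round 0, light windows are nested, and $G_t$ decreases with $t$. So $e$ was inside its window after round 0, and first fell outside it in some round $j\ge1$.

The window after round $j-1$ has width $w_{j-1}$, and it contains the window after round $t$. As $e$ is not inside the enlarged window, $w_{j-1}>M^rw_t$. Hence $t-j\ge r$.

Let $c$ be the least integer in $[j,t)$ with $|\mathrm{rank}(e)-m|>3G_{c+1}$, or $c=t$ if there is none. For each pair $(j,c)$, at most $M^2G_c$ elements can arise in this way. Indeed, if $c=j$, at most $dw_{j-1}=M^2G_j$ elements leave light windows in round $j$. If $c>j$, then $|\mathrm{rank}(e)-m|\le3G_c$, which holds for at most $6G_c+1$ elements.

Condition on the run through round $j$. This fixes the elements that have just left, and the side on which each lies. Take one that would be stray after round $t$ if its list stayed light. Consider any round $\ell\in(j,t]$ in which (1) holds.

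*One of the two tested inequalities is false.* If $e$ lies to the right, then for every cell $[a,b]$ that Probe could return, $L_i[b+1]\le e\le\theta_\ell^+$. If $e$ lies to the left, then $L_i[a]\ge e>\theta_\ell^-$. So, whatever Probe returns, the tests pass with probability at most $M^{-\kappa}$.

*If $\ell>c$, the target of Probe is out of range.* In this case $|\mathrm{rank}(e)-m|>3G_\ell$. If $e$ lies to the right, its rank is at most $m+G_t$, and is therefore below $m-3G_\ell$. Thus $e<\theta_\ell^-$, and $\mathrm{Pred}_i(\theta_\ell^-)$ lies above the window. If $e$ lies to the left, then likewise $e>\theta_\ell^-$, and $\mathrm{Pred}_i(\theta_\ell^-)$ lies below the window. By Lemma 6(b), there is no alarm with probability at most $1/M$.

These bounds hold conditionally on the past. So the list stays light through round $t$, with the run on course, with probability at most $M^{-\kappa r}M^{-(t-c)}$. Each of the at most $T^2$ pairs $(j,c)$ therefore contributes at most
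$$M^2G_c\cdot M^{-4}\cdot M^{-(t-c)}=G_t/M^2=G_{t+1}/M.\qquad◀$$

▶ **Lemma 10.** *Suppose that after round $t-1$ the run is on course, the heavy windows are correct, and $X_{t-1}\le G_t/2$. Then, with probability $1-o(1)$, Step 1 of round $t$ produces pivots satisfying (1).*

**Proof.** Let $R(e)=A+|\{e'\in S:e'\le e\}|$. This is the sum of the values $\mathrm{Pred}_i(e)$, each clipped to $[a_i',b_i']$.

Suppose $|\mathrm{rank}(e)-m|\le G_{t-1}$. Then no clipping occurs in heavy lists. In light lists, each unit of clipping corresponds to a distinct element counted by $X_{t-1}$. Hence
$$|R(e)-\mathrm{rank}(e)|\le G_t/2.\tag{2}$$
Since $G_{t-1}=MG_t$ is an integer, this gives
$$R(e_{m-G_{t-1}})<m-3G_t,\qquad R(e_{m+G_{t-1}})>m+3G_t.\tag{3}$$
In particular, both fractions in Step 1 lie in $(0,1)$.

Next, $|S|\le d(1+2M^r)w_{t-1}+6G_{t-1}\le4M^{r+2}G_t$. Apply Fact 4 with $\alpha=1/(16M^{r+2})$. As $M^{2r+4}=O(d^{1/4})$, with probability $1-o(1)$ the sample is sorted correctly and
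$$|R(\theta_t^\pm)-(m\pm2G_t)|\le G_t/4+1\le G_t/2 .$$
By (3) and the monotonicity of $R$, both pivots lie in the range where (2) holds. Combining the two estimates gives (1). ◀

**Proof of Proposition 7.** The finish performs at most $5d$ operations. If none of them errs, any output is correct, whatever happened earlier. So a wrong candidate is returned with probability at most $\delta$.

By Lemmas 8 and 9 and Markov's inequality, the following hold with probability $1-o(1)$:

- at most $\beta d$ lists fail to be regular while the run is on course;
- $X_t\le G_{t+1}/2$ for every $t<T$;
- every search in Step 3 is correct.

Applying Lemma 10 round by round, the run reaches the finish on course with probability $1-o(1)$. If the finish makes no error, the regular lists pass Step 4, and the ranks of the pivots differ by at most $6G_T\le\beta d$. Thus the algorithm aborts with probability at most $\delta+o(1)\le2\varepsilon$.

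It remains to count comparisons. Step 2 has total expected cost at most
$$dT\log M\left(\frac{1+o(1)}C+\frac{2\kappa}D\right),\qquad\text{where }T\log M\le\log n+2\log M.$$
Choose $\kappa$, and then $\gamma$, so that this is at most $(1+\varepsilon)d(\log n)/C+\varepsilon d(\log d)/(2D)$. Step 1 costs $o(d)$, and Step 4 costs at most $2d\log(d/\delta)/D+O(d)$ in expectation. Steps 3, 5 and 6 cost $O(\beta TKd\log\frac d\delta)$, which is at most $\varepsilon d\log(d/\delta)/(2D)$ for small $\beta$. For large $d$, the sum is at most $(1+\varepsilon)F(d,n,\delta)$. ◀

### 3.4 An Algorithm for Lists of Any Length

▶ **Proposition 11.** *The guarantees of Proposition 7 can be achieved for all $n\ge2$, with expected cost $(1+O(\varepsilon))F(d,n,\delta)$, once $d$ exceeds a constant depending only on $\varepsilon$ and $p$.*

**Proof.** Let $K=\lceil1/\varepsilon\rceil$ and $B=d^K$. Proposition 7 covers $n\le d^{K^2}$, so assume $n>B^K$. We define algorithms $\mathcal A_\ell$ for lists of length $(d+1)B^\ell$, with tolerance $1/(d\ell)$. Let $t_\ell$ be the worst-case expected cost of $\mathcal A_\ell$.

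The algorithm $\mathcal A_1$ repeats Algorithm 3.1, with $\delta=1/(2d)$, until it answers. It has tolerance $1/d$, and $t_1\le(1+O(\varepsilon))d(\log B)/C$.

For $\ell\ge2$, let $\Delta=B^{\lceil\ell/2\rceil}$. The algorithm $\mathcal A_\ell$ solves the $\Delta$-sample with $\mathcal A_{\lfloor\ell/2\rfloor}$, and the residual instance with $\mathcal A_{\lceil\ell/2\rceil}$. It checks the combined candidate with $\mathrm{Verify}(\frac1{d\ell},\frac1{d\ell})$, and starts again on rejection. The residual instance is a legal input even if the first answer is wrong.

By Lemma 5, the candidate is wrong with probability at most $5/(d\ell)$. An attempt is accepted with probability at least $1-7/(d\ell)$, and is both wrong and accepted with probability at most $5/(d\ell)^2$. So $\mathcal A_\ell$ has the stated tolerance, and
$$t_\ell\le\frac{t_{\lfloor\ell/2\rfloor}+t_{\lceil\ell/2\rceil}+O(d\log(d\ell))}{1-7/(d\ell)} .$$
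Along a path of the recursion tree, $\ell$ decreases geometrically, so the denominators contribute a factor $1+O(1/d)$. Over the whole tree, the additive terms sum to $O(\ell d\log d)$. Hence $t_\ell\le(1+O(\varepsilon))\ell d(\log B)/C$.

Finally, take $\ell=\lceil\log_Bn\rceil\le(1+\varepsilon)\log_Bn$. Run $\mathcal A_\ell$, then $\mathrm{Verify}(\delta,1/d)$, and abort on rejection. The abort probability is at most $\delta+2/d\le2\varepsilon$. Lemma 4 gives the error bound and, since $\log d\le\varepsilon^2\log n$, the cost bound. ◀

**Proof of the upper bound in Theorem 1.** With probability $(1-\varepsilon)Q$, return an arbitrary answer at once. Otherwise repeat the algorithm of Proposition 11, with $\delta=\varepsilon Q/2$, until it answers. The error probability is at most $(1-\varepsilon)Q+\delta/(1-2\varepsilon)\le Q$. For large $d$, the expected cost is at most $(1+O(\varepsilon))(1-Q)F(d,n,Q)$, and $\varepsilon$ is arbitrary. ◀

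## 4 A Matching Lower Bound

Fix a small $\beta>0$ and an algorithm with tolerance $Q$. Draw $k_1,\dots,k_d$ independently from $\{0,\dots,n\}$, giving relative weight $\beta$ to each of $0$ and $n$, and weight 1 to every other value. Call the joint distribution $\pi$. Let $m=\sum_ik_i$, and for $1\le x\le n$ set
$$L_i[x]=\begin{cases}-i+\dfrac x{n+1}&\text{if }x\le k_i,\\[2mm] \phantom{-}i+\dfrac x{n+1}&\text{if }x>k_i.\end{cases}$$
The shortlist consists of the negative elements, so the result is $k$.

For $j<i$, we have $L_i[x]<L_j[y]$ exactly when $x\le k_i$. Every comparison between different lists is therefore a noisy *query* $(i,x)$, asking whether $x\le k_i$, for some $i\ge2$. Comparisons within a list carry no information, and we ignore them.

Call a query $(i,x)$ *near* if $x\in\{k_i,k_i+1\}$, and *far* otherwise. We draw the noise in advance: one sequence for the far queries, in the order they are asked, and one sequence for each of the two near queries of each list.

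▶ **Lemma 12.** *There is $n_0=n_0(\beta)$ such that, uniformly for $n\ge n_0$, the probability that the algorithm is correct and asks at most $N=\lfloor(1-\beta)d(\log n)/C\rfloor$ far queries is $o(1)$.*

**Proof.** Fix the algorithm's coins and the near noise. Let $\xi$ be the first $N$ bits of far noise. Describe a correct run with at most $N$ far queries by:

- the value of $m$;
- the answers to the far queries, padded to length $N$ with the unused bits of $\xi$;
- for each list, the number of its queries before its first near query (or all its queries, if none is near), and one bit saying whether that near query has $x=k_i$.

The description lets us replay the run. The first near query of a list reveals $k_i$, after which we can recognise and answer that list's near queries ourselves. The output then gives $k$, and the far answers give $\xi$.

So at most $(dn+1)2^N\binom{N+d}d2^d$ pairs $(k,\xi)$ lead to such runs. With probability $1-o(1)$, the string $\xi$ is one of probability at most $2^{-N(h(p)-\beta C/2)}$. Also $\pi(k)\le(n-1)^{-d}$. The logarithm of the total probability of the pairs with such a $\xi$ is therefore at most
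$$NC\Big(1+\frac\beta2\Big)-d\log(n-1)+O(d\log\log n)+\log(dn+1).$$
For $n\ge n_0$ and large $d$, this is at most $-\frac\beta4d\log n$. ◀

▶ **Lemma 13.** *The probability that the algorithm is correct and asks fewer than $(1-5\beta)\,2d\log(\beta^4d/Q)/D$ near queries is at most $3\beta+o(1)$.*

**Proof.** Call list $i$ *interior* if $0<k_i<n$. Call $k$ *central* if list 1 and at least $(1-3\beta)d$ other lists are interior. This fails with probability at most $2\beta+o(1)$.

For central $k$, let $V$ be the set of near queries of the interior lists $i\ge2$. Each $v\in V$ defines a neighbour $k^v$ by moving one unit between $k_i$ and $k_1$. For $v=(i,k_i)$ we decrease $k_i$, and for $v=(i,k_i+1)$ we increase it.

The neighbour has the same $m$, and $\pi(k^v)\ge\beta^2\pi(k)$. Since list 1 is never queried, $v$ is the only query whose true answer changes.

Let $Z_v$ be the number of correct answers to $v$ minus the number of incorrect ones, and put $\rho=p/(1-p)$. A transcript is $\rho^{-Z_v}$ times as likely under $k^v$ as under $k$. Returning $k$ on input $k^v$ is an error, so
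$$Q\ \ge\sum_{k\text{ central}}\ \sum_{v\in V}\pi(k^v)\Pr\nolimits_{k^v}[\text{output }k]\ \ge\ \beta^2\,\mathbb E\Big[\mathbf 1\{\text{central and correct}\}\sum_{v\in V}\rho^{-Z_v}\Big].$$
By Markov's inequality, outside an event of probability $\beta$, a central and correct run has $\sum_v\rho^{-Z_v}\le Q/\beta^3$. In that case all but $\beta d$ of the queries in $V$ satisfy
$$Z_v\ge\lambda,\qquad\text{where }\lambda=\frac{\log(\beta^4d/Q)}{\log\rho}.$$

Each near-noise sequence defines a $\pm1$ walk with drift $2p-1$, and $\lambda\to\infty$. By Kolmogorov's inequality, a walk reaches $\lambda$ within $(1-\beta)\lambda/(2p-1)$ steps with probability $o(1)$. Hence, with probability $1-o(1)$, at most $\beta d$ of the walks do so.

Outside all these exceptional events, a correct run asks at least $(2-8\beta)d$ different near queries, each at least $(1-\beta)\lambda/(2p-1)$ times. This gives the stated count. ◀

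**Proof of the lower bound in Theorem 1.** Near and far queries are disjoint. By Lemmas 12 and 13, with probability at least $1-Q-3\beta-o(1)$ the cost is at least $(1-5\beta-o(1))F(d,n,Q)$. For $n<n_0$, Lemma 13 alone gives this, because the first term of $F$ is then negligible. Take expectations and let $\beta\to0$, using $1-Q\ge1/2$. ◀

## 5 Result-Sensitive Algorithms

We now prove Theorem 2. Fix $\varepsilon\le1/10$. By Theorem 1, after adding lists of dummies, there is $d_0=d_0(\varepsilon)$ such that any $N\ge1$ lists of length $n\ge2$ can be shortlisted with tolerance $\delta$ at expected cost at most
$$(1+\varepsilon)F(N+d_0,n,\delta).\tag{4}$$
We apply Lemma 5 repeatedly, and at each scale we leave out the lists that cannot yet contribute.

### 5.1 An Algorithm That Is Fast When It Makes No Error

Let $W=d\lceil\log(m+1)\rceil$ and $B=W^K$, where $K=K(\varepsilon)$ is a large integer. Every subroutine call has tolerance $\delta=\varepsilon^2/(c_0W)$, for a large absolute constant $c_0$.

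*Level 0* is the input instance, and *level $j+1$* is the $B$-sample of level $j$. If $J$ is least with $B^J>m$, then level $J$ has result zero. By Lemma 5, an element selected at any level belongs to the original shortlist.

The elements $L_i[1],L_i[2],L_i[4],\dots$ are *markers*. The number of markers in the shortlist is
$$H'=\sum_i\lceil\log(k_i+1)\rceil\le\min\{H+d,\ W\}.$$
For a *budget* $g$, let $\varphi$ be the $g$-th smallest marker, and let $\nu_i$ count the markers of $L_i$ that are at most $\varphi$. Then $\sum_i\nu_i=g$ and $L_i[2^{\nu_i}]>\varphi$. We compute $\nu$ by applying (4) to the first $g$ markers of each list, and then find $\varphi$ as a maximum.

---

**Algorithm 5.1** Shortlisting with a Growing Budget.

Set $g=g_0=\lceil d\log W\rceil$, and compute $\nu$ and $\varphi$. For $j=J-1,\dots,0$:

1. Form the residual instance of level $j$ from the result of level $j+1$. If its shortlist size is zero, level $j$ is solved.
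2. Otherwise call list $i$ *active* if $2^{\nu_i}>B^j$. Solve the residual instance on the active lists alone, by (4). Find the largest selected element, and test whether it is at most $\varphi$.
3. If it is, accept this solution for level $j$. If it is not, or if no list is active, the stage *fails*. In that case set $g\leftarrow\lceil(1+\varepsilon)g\rceil$, recompute $\nu$ and $\varphi$, and return to Step 2.

---

▶ **Lemma 14.** *With probability at least $1-\varepsilon^2$, no subroutine of Algorithm 5.1 errs, and then it returns $k$. Error-free runs contribute at most*
$$U=(1+O(\varepsilon))H/C+O_\varepsilon(d\log d+\log m)$$
*to the expected cost.*

**Proof.** On a given input, all error-free runs make the same sequence of calls. It suffices to examine this sequence and add up the expected costs of its calls.

Every level-$j$ element of an inactive list exceeds $\varphi$. So an accepted solution is correct for all $d$ lists.

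If a stage fails, the residual instance has too few elements at most $\varphi$ to fill its shortlist. Some element of the original shortlist then exceeds $\varphi$, and so $g\le H'$. Consequently the final budget satisfies $g\le g_0+(1+\varepsilon)H'+1$, and there are at most $W$ failures. Since also $J\le W$, there are $O(W)$ calls. This gives the probability bound.

The number of failures is also $O_\varepsilon(1+\log(1+H'/g_0))$. Each failed stage, and each computation of $\nu$ and $\varphi$, costs $O_\varepsilon(d\log W)=O_\varepsilon(g_0)$. Together they cost at most $\varepsilon H'+O_\varepsilon(g_0)$.

By (4) and Fact 1, a successful stage with $N_j$ active lists costs at most
$$(N_j+d_0)\Big((1+\varepsilon)\frac{\log B}C+O_\varepsilon(\log W)\Big),$$
where the hidden constant does not depend on $K$. For large $K$ this is at most $(1+2\varepsilon)(N_j+d_0)(\log B)/C$.

The values $\nu_i$ only grow. In terms of their final values, list $i$ is active on at most $\lceil\nu_i/\log B\rceil$ levels. Hence $\sum_jN_j\le g/\log B+d$. As $J\log B\le\log m+\log B$, the successful stages cost at most $(1+2\varepsilon)g/C+O_\varepsilon(d\log W+\log m)$.

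Finally, the inequality $\log y\le\log d+y/d$ gives $d\log W=O(d\log d+\log m)$. ◀

### 5.2 The Complete Algorithm

After an error, Algorithm 5.1 may run for a long time. We protect against this with slower backup copies.

**Proof of Theorem 2.** Run independent copies $c=1,2,\dots$ at speeds $v_1=1-\varepsilon$ and $v_c=\varepsilon2^{1-c}$ for $c\ge2$. That is, schedule comparison number $t$ of copy $c$ at time $t/v_c$. The speeds sum to 1, so the total cost never exceeds the elapsed time.

Copy $c$ runs Algorithm 5.1 and then $\mathrm{Verify}(\varepsilon^2Q2^{-c},\varepsilon^2)$. We return the first accepted candidate. It is wrong with probability at most $\sum_cQ2^{-c}=Q$.

Call a copy *clean* if its run of Algorithm 5.1 is error-free and its answer is accepted. Each copy is clean with probability at least $1-3\varepsilon^2$. If $Y_c$ is the cost of copy $c$ run alone, then
$$\mathbb E[Y_c\mathbf 1\{\text{clean}\}]\le U+O_\varepsilon(d\log\tfrac dQ)+O(cd).$$
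We stop no later than the first clean copy does. By independence, the expected cost is at most
$$\sum_{c\ge1}\frac{(3\varepsilon^2)^{c-1}}{v_c}\Big(U+O_\varepsilon(d\log\tfrac dQ)+O(cd)\Big)=(1+O(\varepsilon))U+O_\varepsilon(d\log\tfrac dQ).$$
Rescaling $\varepsilon$ completes the proof. ◀

## 6 Conclusion

We have determined the leading term of the worst-case expected cost of noisy shortlisting as the number of lists grows. An unknown cutoff adds nothing to this term. Each comparison can be used at channel capacity, and each list then needs two reliable tests. Capacity remains attainable when the cost is measured against the result, up to the additive terms in Theorem 2.

Two questions remain. Theorem 1 does not determine the leading constant for a fixed $d\ge3$. We also do not know whether a result-sensitive algorithm can attain both constants, $1/C$ and $2/D$, at once.

## A Appendix: Few Contributing Lists, or One Dominant List

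**Proof of Corollary 3.** We run trials $j=1,2,\dots$. Trial $j$ sets $\tau=2^jd\lceil\log(1/Q)\rceil$ and $\sigma=\min\{d,2^{\tau/d}\}$, and has four steps.

1. *Keep the $\sigma$ lists with the smallest first elements.* If $d\le100\sigma^2$, sort the first elements with tolerance $1/100$. Otherwise assign them independently and uniformly to $100\sigma^2$ groups, find each group's minimum with tolerance $1/(100\sigma)$, and sort these minima with tolerance $1/100$. The $\sigma$ smallest elements fall in distinct groups except with probability $1/200$. So this step errs with probability below $1/20$, and it costs $O(d\log\sigma)=O(\tau)$.
2. *Trim a dominant list.* If $m>2^{\tau+1}$, find the kept list that minimises $L_i[\lfloor m/2\rfloor+1]$, with tolerance $1/100$. Commit its first $m-2^\tau$ elements to the shortlist and remove them from the instance.
3. *Solve.* Run the algorithm of Theorem 2 on what remains, with $\varepsilon=1$ and tolerance $1/100$. Abandon the trial if this takes more than $c\tau$ comparisons, for a large constant $c$.
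4. *Check.* For the resulting candidate $x$, find $\max_iL_i[x_i]$ and $\min_iL_i[x_i+1]$ over all $d$ lists, and test that the former is smaller. Give each of these three operations tolerance $Q2^{-j}/100$. Return $x$ if the test passes.

A trial has expected cost $O(\tau)$. An error-free Step 4 accepts exactly when $x=k$, so the overall error probability is at most $Q$.

Now suppose $\tau\ge\max\{H^\circ,d\log s\}$. Then $\sigma\ge s$, so a correct Step 1 keeps every contributing list. Let $i^*$ maximise $k_i$. We have
$$m-k_{i^*}<\prod_{i\ne i^*}(k_i+1)=2^{H^\circ}\le2^\tau .$$
If $m>2^{\tau+1}$, then $i^*$ is the only list whose element at index $\lfloor m/2\rfloor+1$ is shortlisted. A correct Step 2 therefore finds $i^*$, and commits only shortlisted elements.

In either case, the remaining shortlist size is at most $2^{\tau+1}$, and the remaining value of $H$ is at most $H^\circ+\tau+2$. Since $\sigma\log\sigma\le\tau$, Theorem 2 bounds the expected cost of Step 3 by $O(\tau)$. For large $c$, Markov's inequality shows that the trial returns an answer with probability at least $3/4$.

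The budget $\tau$ doubles from one trial to the next. The expected total cost is therefore $O(H^\circ+d\log s+d\log(1/Q))$. ◀
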